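# Solved by Quantum Queries: Tight Bounds for Weak and Semi-Strong Solving of Level-Regular Game Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum algorithm can decide who wins a game tree with $N$ leaves using $O(\sqrt N)$ queries, but it does not produce a strategy. We determine, up to absolute constants, the bounded-error quantum query complexity of weak and semi-strong solving on every *level-regular* tree, meaning that the branching factor depends only on the depth. For fixed branching factor $b$ and depth $d$, both tasks take $\Theta(d\,b^{d/2})$ queries. Thus the bound that Takizawa proved for classical semi-strong solving under ideal move ordering is attainable by quantum queries with no ordering assumption, and no quantum algorithm improves on it. The lower bound already holds for finding the unique winning strategy of a win/loss game. On the binary tree this takes $\Theta(\sqrt N\log N)$ queries, which closes the gap between $\Omega(\sqrt N)$ and $O(\sqrt N\log^2N)$ left open by Ambainis, Childs, Le Gall and Tani. The proof shows that the costs of solving the upper and lower parts of a game nearly add, although both parts depend on the same leaves. All bounds count leaf queries in trees without transpositions.

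## 1 Introduction

A game can be solved in several senses [1]. An *ultra-weak* solution gives the initial value, a *weak* solution adds a strategy that secures it, and a *strong* solution covers every position. Takizawa [19] recently introduced *semi-strong* solutions. These give exact values and canonical moves wherever play can go when one side plays canonically and the other plays freely. His reopening alpha–beta algorithm computes one in $O(d\,b^{d/2})$ node visits, for fixed branching factor $b$ and depth $d$, provided that the best move is always searched first.

No classical algorithm achieves this bound without such help. Even deciding a win/loss game takes $\Omega(\lambda_b^d)$ randomized queries in the worst case, where $\lambda_b=(b-1+\sqrt{b^2+14b+1})/4>\sqrt b$ [17, 18]. Quantum algorithms decide it with $O(b^{d/2})$ queries [4, 10, 16], the order of the ideal alpha–beta count [13]. However, they return only the value. This paper asks what the stronger notions cost.

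The factor $d$ in Takizawa's bound suggests an answer. A strategy contains about $b^{i/2}$ positions at depth $i$, and evaluating one of them costs about $b^{(d-i)/2}$. Every level therefore contributes about $b^{d/2}$. The difficulty is that all levels depend on the same leaves, so one query might make progress on many levels at once. We prove that such sharing saves at most a constant factor.

**The Bounds at a Glance.** Table 1 gives the results for fixed $b$. Theorem 1 covers arbitrary level-dependent branching factors, with constants that do not depend on them.

*Table 1. Solving a uniform tree with fixed $b\ge2$ and $N=b^d$ leaves. The classical column counts nodes under ideal move ordering. The quantum columns count worst-case leaf queries.*

| Notion | Classical, ideal ordering | Quantum, earlier work | Quantum, here |
|---|---|---|---|
| Ultra-weak | $\Theta(b^{d/2})$ | $\Theta(b^{d/2})$ for win/loss [4, 5]; $O(b^{d/2}\log N)$ for scores [9] | $\Theta(b^{d/2})$ |
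| Weak | $\Theta(b^{d/2})$ | $\Omega(b^{d/2})$ and $O(d^2b^{d/2})$ for win/loss [3] | $\Theta(d\,b^{d/2})$ |
| Semi-strong | $O(d\,b^{d/2})$ [19] | none known to us | $\Theta(d\,b^{d/2})$ |
| Strong | $\Theta(b^d)$ | $\Theta(b^d)$ [6] | $\Theta(b^d)$ |

**Contributions.** The main contribution is the lower bound for weak solving. It rests on a near-additivity theorem for the negative-weight adversary bound (Proposition 8). We also give matching algorithms for weak and semi-strong solving with any finite set of payoffs. Together these results answer the first open question of Ambainis, Childs, Le Gall and Tani [3], who asked whether their bounds for constant-degree NAND formulas could be improved.

## 2 Preliminaries and Definitions

This section fixes the game model and the solving tasks, and states the published results that we use.

### 2.1 Game Model and Query Model

A *level-regular tree* is specified by integers $b_1,\dots,b_d\ge2$, with $d\ge2$. Each position at depth $i<d$ has $b_{i+1}$ ordered children. It has $n_i=b_{i+1}\cdots b_d$ leaves below it, and $N=n_0$. The tree is *uniform* if all $b_i$ are equal.

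Leaf $j$ carries a payoff $x_j$ from a known finite set $\Sigma\subset\mathbb Z$ with $|\Sigma|\ge2$. The first player moves at even depths and maximizes, and the second player minimizes. We write $V(v)$ for the minimax value of position $v$. The *canonical move* at $v$ leads to the first child of value $V(v)$.

The tree is known, and the payoffs are read through the standard quantum oracle. The complexity $Q$ of a task is the least number of queries with which an algorithm produces an entirely correct output with probability at least $2/3$ on every input. Unless stated otherwise, implicit constants are absolute. In particular they do not depend on $d$, the $b_i$ or $\Sigma$.

### 2.2 Strategy Trees and Solving Tasks

Fix a player $P$. A *strategy tree* for $P$ contains the root, one child of each of its positions where $P$ moves, and all children of its other positions. Every strategy tree for $P$ has the same number $c_i^P$ of positions at depth $i$, namely the product of the opponent's branching factors above that depth. The *certified region* $R_P$ of [19] is the strategy tree in which $P$ always makes the canonical move.

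- *Weak solving for $P$* outputs the root value and any strategy tree for $P$ that guarantees it.
- *Semi-strong solving for $P$* outputs $R_P$ and the value of each of its positions.

Semi-strong solving in the sense of [19] performs the second task for both players. Our bounds are expressed through

$$W_P=\sum_{\substack{0\le i<d\\ P\text{ moves at depth }i}}c_i^P\sqrt{n_i}.$$

Note that $W_P\ge\sqrt N$ for either player.

### 2.3 The Adversary Bound

Let $f$ be a function on a set of inputs in $\Sigma^N$. Let $\Delta_j[x,y]$ be $1$ if $x_j\ne y_j$ and $0$ otherwise. We write $\odot$ for the entrywise product and $\|\cdot\|$ for the spectral norm. A real symmetric matrix $\Gamma$ is *admissible* if $\Gamma[x,y]=0$ whenever $f(x)=f(y)$, and $\|\Gamma\odot\Delta_j\|\le1$ for all $j$.

**Fact A** [11]. $Q(f)=\Omega(\|\Gamma\|)$ for every admissible $\Gamma$.

**Fact B** [14, Theorems 1.1 and 3.4]. Consider families of vectors $u_{xj},v_{xj}$ such that

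$$\sum_{j:\,x_j\ne y_j}\langle u_{xj},v_{yj}\rangle=\mathbf 1[f(x)\ne f(y)]\qquad\text{for all }x,y.$$

Their *cost* is $\max_x\max\{\sum_j\|u_{xj}\|^2,\sum_j\|v_{xj}\|^2\}$. The least cost is $\Theta(Q(f))$.

**Fact C** [16]. Every read-once AND–OR formula with $n$ leaves can be evaluated with $O(\sqrt n)$ queries. Hence so can a *threshold test*, which asks whether a read-once min/max formula has value at least a given number.

## 3 Methods

**Theorem 1.** *On every level-regular tree, for every payoff set $\Sigma$ and either player $P$:*

1. *weak solving for $P$ has quantum query complexity $\Theta(W_P)$;*
2. *semi-strong solving for $P$ has quantum query complexity $\Theta(W_P+c_d^P)$.*

*The lower bound $\Omega(W_P)$ holds even with two payoffs and the promise that $P$ has exactly one winning strategy tree.*

### 3.1 Relationship to Earlier Work

The closest work is [3], which studies minimal certificates of uniform NAND formulas. These certificates are the leaf sets of winning strategy trees. For the first player, [3] proves the bounds $\Omega(b^{d/2})$ and $O(d^2b^{d/2})$. For the second player both bounds are multiplied by $\sqrt b$. Their finer analysis gives our upper bound for win/loss games when $b$ is large relative to $d$. Their lower bounds contain no factor $d$ for any $b$.

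We reuse the recursive approach of [3], its direct-sum matrix, and its two-level adversary graph. The hard inputs are the reluctant inputs of Saks and Wigderson [17]. Symmetrization and composition of adversary matrices follow Høyer, Lee and Špalek [11]. The new ingredients are the operators $K$ and $\Psi$ of Section 3.4 and their use at all scales in Section 3.5.

### 3.2 The Algorithm

The first lemma removes the cost of error reduction. It is the standard transcript-tagging argument; see [7] and [15, Lemma 37].

**Lemma 2 (Adaptive calls).** *Suppose that a deterministic procedure makes $s$ calls. For every transcript of earlier answers, let its $i$th call evaluate a function of the input with quantum query complexity at most $t_i$. Then its output can be computed with $O(\sum_it_i)$ queries.*

*Proof.* Take vectors from Fact B for every possible call. For input $x$, tensor the vectors of its $i$th call with a basis vector naming its transcript before that call, and take the direct sum over $i$. For a pair $x,y$, summand $i$ contributes $1$ if their transcripts first differ at call $i$, and $0$ otherwise. These vectors therefore satisfy Fact B for the full transcript, at cost $O(\sum_it_i)$. The transcript determines the output. ∎

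**Lemma 3 (One position).** *The value and the canonical move of a position at depth $i$ can be computed with $O(\sqrt{n_i})$ queries.*

*Proof sketch; full proof in Appendix A.1.* We apply the random-pivot search of Cleve, Gavinsky and Yonge-Mallo [9] to a constant number of subformulas and recurse, as in Chan's reduction from optimization to decision [8]. The move is then found by binary search. ∎

*Algorithm 1. Semi-strong solving for $P$, to be implemented through Lemma 2.*

```
1: put the root in a queue
2: while the queue is nonempty:
3:     remove its first position v, and compute V(v)
4:     if v is not a leaf:
5:         if P moves at v: compute the canonical move and enqueue that child
6:         else: enqueue all children of v
7: return the visited positions and their values
```

**Proposition 4 (Upper bounds).** *Weak solving for $P$ takes $O(W_P)$ queries, and semi-strong solving for $P$ takes $O(W_P+c_d^P)$ queries.*

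*Proof.* Algorithm 1 visits $R_P$ in breadth-first order, so the depth of the $k$th visited position does not depend on the input. By Lemmas 2 and 3 its cost is $O(\sum_{i=0}^dc_i^P\sqrt{n_i})$.

The depths at which $P$ moves contribute $W_P$. If the opponent moves at depth $i\ge1$, then $c_i^P=c_{i-1}^P$, so term $i$ is at most term $i-1$. Term $0$ is $\sqrt N\le W_P$, and term $d$ is $c_d^P$. Weak solving does not need the leaf values, so it omits term $d$. ∎

### 3.3 Hard Instances

For the lower bound we use two payoffs and write $1$ for the one that $P$ prefers. Thus $P$ moves at OR nodes and the opponent moves at AND nodes.

**Round trees.** A *round tree* $T$ has $D\ge1$ rounds. Round $k$ is an OR level of branching $a_k\ge2$ followed by an AND level of branching $q_k$. We require $q_k\ge2$ for $k<D$ and allow $q_D=1$. Put

$$q(T)=\prod_kq_k,\qquad n(T)=\prod_ka_kq_k,\qquad w_k=q_1\cdots q_{k-1}\sqrt{\prod_{i\ge k}a_iq_i},\qquad W(T)=\sum_kw_k.$$

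**Reluctant inputs.** An input is *reluctant* if every OR node has at most one child of value $1$ and every AND node has at most one child of value $0$. Let $X^0(T)$ and $X^1(T)$ be the reluctant inputs with root value $0$ and $1$. By induction on the height, the automorphisms of $T$ act transitively on each of these sets.

The *certificate* of a node is the set of leaves reached from it through nodes that all share its value. For $x\in X^1(T)$, let $\sigma(x)$ be the certificate of the root. It has $q(T)$ elements and is the leaf set of the unique winning strategy tree. A root of value $0$ has a certificate of size $\prod_ka_k$.

Flipping a leaf of the root's certificate flips exactly the nodes on its path. The result is again reluctant, and its certificate contains that leaf. Flipping any other leaf preserves the root value.

**Notation.** Let $A(T)$ be the maximum norm of an admissible matrix for the function $\sigma$ on $X^1(T)$. For $\nu\in\{0,1\}$, let $\mathcal H^\nu(T)=\mathbb R^{X^\nu(T)}$, and let $e^\nu$ be its uniform unit vector. We abbreviate $e^1$ to $e$.

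On any of these spaces, let $Z_j$ be the diagonal matrix with entries $(-1)^{x_j}$. For a matrix $M$ between them, define

$$\partial_jM=\tfrac12(MZ_j-Z_jM)=(M\odot\Delta_j)Z_j.$$

Then $\|\partial_jM\|=\|M\odot\Delta_j\|$ and $\partial_j(MM')=(\partial_jM)M'+M(\partial_jM')$. If $M$ is symmetric, then $\partial_jM$ is skew-symmetric.

**Lemma 5 (Two standard matrices).**

1. *There is a contraction $U:\mathcal H^0(T)\to\mathcal H^1(T)$ with $Ue^0=e^1$ and $\|\partial_jU\|\le n(T)^{-1/2}$ for all $j$.*
2. *There is an admissible matrix $\Gamma_T$ with $\Gamma_Te=A(T)e$.*

*Proof sketch; full proof in Appendix A.2.* The first is the normalized matrix of single-leaf flips, as in [2, 5]. The second is obtained by symmetrization. ∎

**Lemma 6 (A square-root gain).** *$A(T)\ge W(T)/\sqrt{2D}$.*

*Proof sketch; full proof in Appendix A.3.* For each round, we join inputs that differ in two leaves and move the winning choice at one OR node of that round. The constraints of different rounds combine in Euclidean norm. ∎

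### 3.4 Adding the Costs of Two Stages

Write $T'\circ T''$ for the tree obtained by replacing every leaf of $T'$ by a copy of $T''$, called a *block*. An input $x\in X^1(T'\circ T'')$ consists of the block values $z\in X^1(T')$ and an input in $X^{z_i}(T'')$ for each block $i$. Hence

$$\mathcal H^1(T'\circ T'')=\bigoplus_{z\in X^1(T')}\ \bigotimes_i\mathcal H^{z_i}(T'').\tag{1}$$

Knowing $\sigma(x)$ is equivalent to knowing $\sigma(z)$ and the certificates of the blocks in $\sigma(z)$. We build one matrix for each of these two parts.

- Let $B:\mathcal H^0(T'')\to\mathcal H^1(T'')$ be a contraction with $Be^0=e^1$. Put $B_{00}=I$, $B_{11}=I$, $B_{10}=B$ and $B_{01}=B^\top$. Let $\mathrm{Up}(B)$ be the matrix whose $(z,z')$ block in (1) is $\Gamma_{T'}[z,z']\bigotimes_iB_{z_iz_i'}$.
- Let $\Psi$ be a symmetric matrix on $\mathcal H^1(T'')$ that vanishes on pairs with equal $\sigma$. Let $\mathrm{Low}(\Psi)=\bigoplus_z\sum_{i\in\sigma(z)}\Psi_i$, where $\Psi_i$ applies $\Psi$ to tensor factor $i$.

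**Lemma 7 (Lifting).** *Both matrices are symmetric and vanish on pairs with equal $\sigma$. They satisfy*

$$\langle e,\mathrm{Up}(B)e\rangle=A(T'),\qquad\langle e,\mathrm{Low}(\Psi)e\rangle=q(T')\,\langle e,\Psi e\rangle.$$

*Let $j$ be a leaf of block $i$. Split (1) according to $z_i$ as $(\mathcal G_0\otimes\mathcal H^0(T''))\oplus(\mathcal G_1\otimes\mathcal H^1(T''))$. Then*

$$\partial_j\mathrm{Up}(B)=\begin{pmatrix}0&-(C\otimes\partial_jB)^\top\\ C\otimes\partial_jB&0\end{pmatrix},\qquad\partial_j\mathrm{Low}(\Psi)=\begin{pmatrix}0&0\\0&\Pi\otimes\partial_j\Psi\end{pmatrix},$$

*where $C$ is a contraction and $\Pi$ is an orthogonal projection.*

*Proof sketch; full proof in Appendix A.4.* Only the factor of block $i$ can fail to commute with $Z_j$. The remaining factors are controlled by dilating $B$ to an isometry. ∎

With $U$ taken for $T''$, the lemma shows that $\sqrt{n(T'')}\,\mathrm{Up}(U)$ and $\mathrm{Low}(\Gamma_{T''})$ are each admissible. Therefore

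$$A(T'\circ T'')\ \ge\ \max\Big\{A(T')\sqrt{n(T'')},\ q(T')A(T'')\Big\}.\tag{2}$$

**Intuition.** We want a sum in place of the maximum in (2). Adding the two matrices can double the derivative, which gains nothing. We therefore modify them so that their derivatives act on nearly orthogonal subspaces.

Insert a few rounds between the two stages, so that each block contains many lower subgames. We damp the upper matrix on states in which many of those subgames have been explored. We flatten the lower matrix on states in which few have been explored. A query can then advance one of the two progress measures, but hardly both.

**Proposition 8 (Near additivity).** *Let $T=T_1\circ T_2\circ T_3$ be a round tree, let $0<\eta<1/2$, and suppose that $m=q(T_2)\ge2/\eta^2$. Put*

$$n=n(T_2\circ T_3),\qquad\alpha=A(T_1)\sqrt n,\qquad\beta=q(T_1)\,m\,A(T_3),\qquad w=q(T_1)\sqrt n.$$

*Then $A(T)\ge(1-2\eta)(\alpha+\beta)-w/\eta^3$.*

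*Proof.* Write $A=A(T_3)$, which is positive by Lemma 6. Define

$$S=\tfrac12\big(I-\Gamma_{T_3}/A\big),\qquad\theta=\frac{2}{\eta^2m}\le1,\qquad\tau=\eta\theta.$$

Then $0\preceq S\preceq I$, $Se=0$ and $\|\partial_jS\|\le1/(2A)$. On pairs with equal $\sigma$, the entries of $S$ agree with those of $I/2$.

*Step 1: two operators on a block.* Let $T''=T_2\circ T_3$, and decompose $\mathcal H^1(T'')$ as in (1), with summands indexed by $y\in X^1(T_2)$. For each of the $m$ leaves $u\in\sigma(y)$, let $S_u$ apply $S$ to factor $u$. These operators commute. On summand $y$, define

$$K=\prod_{u\in\sigma(y)}(I-\theta S_u),\qquad\Psi=\gamma I-2A\Big(\sum_{u\in\sigma(y)}S_u+\frac1\tau\prod_{u\in\sigma(y)}(I-\tau S_u)\Big),$$

where $\gamma=Am+\frac{2A}{\tau}(1-\tau/2)^m$.

The matrix $K$ is a symmetric contraction with $Ke=e$. The matrix $\Psi$ vanishes on pairs with equal $\sigma$. Indeed, $\Psi$ is multilinear in the $S_u$, so its entries at such pairs are unchanged when every $S_u$ is replaced by $I/2$. That substitution gives zero, by the choice of $\gamma$. Since $2/\tau=\eta m$, we also have

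$$\langle e,\Psi e\rangle=\gamma-2A/\tau\ge(1-\eta)mA.\tag{3}$$

*Step 2: their derivatives.* Let $j$ be a leaf in copy $u$ of $T_3$. On summands with $u\notin\sigma(y)$, both $\partial_jK$ and $\partial_j\Psi$ vanish. On the other summands, with products taken over $u'\in\sigma(y)\setminus\{u\}$,

$$\partial_jK=-\theta\,(\partial_jS_u)\prod_{u'}(I-\theta S_{u'}),\qquad\partial_j\Psi=-2A\,(\partial_jS_u)\Big(I-\prod_{u'}(I-\tau S_{u'})\Big).$$

We claim that

$$\|\partial_jK\|\le\frac1{\eta^2mA},\qquad\|\partial_j\Psi\|\le1,\qquad\|K\,\partial_j\Psi\|\le\frac\eta2.\tag{4}$$

The first two bounds are immediate. For the third, $K\,\partial_j\Psi$ is a contraction on factor $u$, tensored with a symmetric operator on the other factors. Diagonalize the $S_{u'}$ simultaneously, with eigenvalues $s_{u'}\in[0,1]$, and put $t=\sum_{u'}s_{u'}$. The corresponding eigenvalue of that operator is nonnegative and satisfies

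$$\prod_{u'}(1-\theta s_{u'})\Big(1-\prod_{u'}(1-\tau s_{u'})\Big)\le\exp(-\theta t)\,\tau t\le\frac{\tau}{2\theta}=\frac\eta2.$$

*Step 3: the combined matrix.* Take $U$ from Lemma 5 for $T''$. For the decomposition $T=T_1\circ T''$, set

$$\Gamma=\sqrt n\,\mathrm{Up}(KU)+\mathrm{Low}(\Psi).$$

By Lemma 7 and (3), this matrix vanishes on pairs with equal $\sigma$, and

$$\langle e,\Gamma e\rangle\ge\alpha+(1-\eta)\beta.$$

Fix a leaf $j$. Substitute $\partial_j(KU)=K\partial_jU+(\partial_jK)U$ into Lemma 7 to obtain $\partial_j\Gamma=E+F+G$, where

$$E=\begin{pmatrix}0&-Y^\top\\Y&0\end{pmatrix},\qquad Y=C\otimes\sqrt n\,K\partial_jU,\qquad F=\begin{pmatrix}0&0\\0&\Pi\otimes\partial_j\Psi\end{pmatrix}.$$

The matrix $G$ has the same form as $E$, with $(\partial_jK)U$ in place of $K\partial_jU$. By (4),

$$\|G\|\le\rho:=\frac{\sqrt n}{\eta^2mA}=\frac{w}{\eta^2\beta}.$$

Both $E$ and $F$ are skew-symmetric contractions, so $EF^\top=E^\top F$. The only possibly nonzero block of this product is

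$$C^\top\Pi\otimes(\sqrt n\,\partial_jU)^\top K\,\partial_j\Psi,$$

whose norm is at most $\eta/2$ by (4). Applying $\|M^\top M\|=\|MM^\top\|$ to $E$ stacked on $F$ gives

$$\|E^\top E+F^\top F\|=\left\|\begin{pmatrix}EE^\top&EF^\top\\FE^\top&FF^\top\end{pmatrix}\right\|\le1+\frac\eta2.$$

Adding the two cross terms gives $\|E+F\|^2\le1+3\eta/2\le(1+\eta)^2$. Hence $\Gamma/(1+\eta+\rho)$ is admissible, and

$$A(T)\ge\frac{(1-\eta)(\alpha+\beta)}{1+\eta+\rho}\ge(1-2\eta-\rho)(\alpha+\beta).$$

If $\beta\ge\eta(\alpha+\beta)$, then $\rho(\alpha+\beta)\le w/\eta^3$ and the proposition follows. Otherwise (2) gives $A(T)\ge\alpha\ge(1-\eta)(\alpha+\beta)$. ∎

### 3.5 Complexity Analysis

Each use of Proposition 8 loses a multiple of the weight of one round. Lemma 6 supplies a starting bound that exceeds these losses. Because the weights $w_k$ can vary irregularly, we average over all positions of the cuts.

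**Proposition 9.** *Every round tree satisfies $A(T)\ge2^{-23}\,W(T)$.*

*Proof.* For an interval $\mathcal I=[r,s]\subseteq[1,D]$, let $T_{\mathcal I}$ be the tree formed by those rounds. Define

$$\Phi(\mathcal I)=q_1\cdots q_{r-1}\;A(T_{\mathcal I})\sqrt{\prod_{i>s}a_iq_i}.$$

Extend $\Phi$ to all finite integer intervals by intersecting them with $[1,D]$, with $\Phi(\emptyset)=0$. Put $w_k=0$ outside $[1,D]$. The function $\Phi$ has three properties.

1. By (2), it is monotone under inclusion. In particular $\Phi(\mathcal I)\le A(T)$.
2. By Lemma 6, $\Phi(\mathcal I)\ge\sum_{k\in\mathcal I}w_k\big/\sqrt{2|\mathcal I|}$.
3. If $\mathcal I_1,\mathcal J,\mathcal I_2$ are consecutive nonempty intervals, $0<\eta<1/2$ and $2^{|\mathcal J|}\ge2/\eta^2$, then
$$\Phi(\mathcal I_1\cup\mathcal J\cup\mathcal I_2)\ge(1-2\eta)\big(\Phi(\mathcal I_1)+\Phi(\mathcal I_2)\big)-\eta^{-3}w_{\min\mathcal J}.$$

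If $\mathcal I_1$ or $\mathcal I_2$ misses $[1,D]$, property 3 follows from monotonicity. Otherwise $\mathcal J\subseteq[2,D-1]$, so $q(T_{\mathcal J})\ge2^{|\mathcal J|}$. Property 3 is then Proposition 8 multiplied by the normalizing factor of the union.

Write $W=W(T)$ and $M(L)=\sum_{r\in\mathbb Z}\Phi([r,r+L-1])$. Summing the three properties over all translations gives

$$M(L)\le(L+D)A(T),\qquad M(L)\ge W\sqrt{L/2},$$

$$M(2L+s)\ge2(1-2\eta)M(L)-\eta^{-3}W\qquad\text{whenever }2^s\ge2/\eta^2.$$

Choose

$$\eta_t=2^{-5-t/4},\qquad s_t=11+t,\qquad L_0=2^{39},\qquad L_{t+1}=2L_t+s_t.$$

Then $2^{s_t}\ge2/\eta_t^2$ and $L_t\le2^t(L_0+12)\le2^{40+t}$. The numbers $\mu_t=M(L_t)/(2^tW)$ satisfy

$$\mu_0\ge2^{19},\qquad\mu_{t+1}\ge(1-2\eta_t)\mu_t-2^{14-t/4}.$$

Since $\sum_{t\ge0}2^{-t/4}<7$, we have $\prod_t(1-2\eta_t)\ge1/2$. Therefore $\mu_t\ge2^{18}-7\cdot2^{14}\ge2^{17}$ for every $t$, and

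$$A(T)\ge\frac{2^{17+t}}{2^{40+t}+D}\,W.$$

Letting $t\to\infty$ proves the claim. ∎

*Proof of Theorem 1.* Proposition 4 gives the upper bounds. For the lower bounds, set $b_{d+1}=1$.

If $P$ is the first player, the game is a round tree $T$ with $(a_k,q_k)=(b_{2k-1},b_{2k})$, and $W(T)=W_P$. On $X^1(T)$ every weak solver computes $\sigma$. Fact A and Proposition 9 give $\Omega(W_P)$.

If $P$ is the second player, the root has $b_1$ subtrees. Each is a round tree $T$ with $(a_k,q_k)=(b_{2k},b_{2k+1})$, and $W_P=b_1W(T)$. Give each subtree an input from $X^1(T)$, so that a weak solver must compute all $b_1$ certificates. The matrix $\sum_{i=1}^{b_1}(\Gamma_T)_i$ is admissible for this task, because only one term survives $\partial_j$. It has eigenvalue $b_1A(T)=\Omega(W_P)$.

A semi-strong solution contains a weak one, so it remains to prove $\Omega(c_d^P)$ for semi-strong solving. Consider the strategy tree in which $P$ always takes the first move. Put arbitrary bits on its $c_d^P$ leaves and $0$ on all other leaves. At each of its positions where $P$ moves, the later children have value $0$, so the first move is canonical. This tree is therefore $R_P$, and the solution reveals all $c_d^P$ bits. Computing even their parity takes $\Omega(c_d^P)$ queries [6]. ∎

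## 4 Results for Specific Trees

### 4.1 Uniform Trees

**Corollary 10.** *On the uniform tree with any $b\ge2$ and $d\ge2$, weak and semi-strong solving each take $\Theta(d\,b^{d/2})$ queries for the first player. They each take $\Theta(d\,b^{(d+1)/2})$ queries for the second player, or for both players together.*

*Proof.* We have $W_{\rm first}=\lceil d/2\rceil b^{d/2}$ and $W_{\rm second}=\lfloor d/2\rfloor b^{(d+1)/2}$. In both cases $c_d^P\le W_P$. ∎

The ultra-weak entry of Table 1 follows from Lemma 3 and the lower bound of [5].

### 4.2 Certificates of NAND Formulas

**Corollary 11.** *For the $b$-regular NAND formula with $d\ge2$ levels, finding a minimal certificate takes $\Theta(d\,b^{d/2})$ queries when the value is $1$, and $\Theta(d\,b^{(d+1)/2})$ queries when the value is $0$. These bounds hold for bounded-error algorithms and for the expected cost of zero-error algorithms.*

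*Proof.* After complementing the leaves if necessary, the formula is a win/loss game. Its minimal $1$- and $0$-certificates are the leaf sets of winning strategy trees for the first and second player. Corollary 10 and the promise in Theorem 1 give the bounded-error claims.

For zero error, check the proposed certificate by reading its $c_d^P\le W_P$ leaves, and repeat until a check succeeds. Conversely, truncating a zero-error algorithm at three times its expected cost gives a bounded-error algorithm. ∎

For $b=2$, both bounds are $\Theta(\sqrt N\log N)$.

### 4.3 Varying Mobility

For any level-regular tree,

$$c_d^P\le\max\{1,\sqrt{b_d/b_{d-1}}\}\,W_P,$$

as one sees from the last term of $W_P$. Weak and semi-strong solving therefore have the same complexity up to a constant factor whenever $b_d=O(b_{d-1})$.

The gap between the value and a strategy depends on the players' relative mobility. Suppose the first player always has $b$ moves and the second always has $b'<b$ moves, with $b$ and $b'$ fixed. The terms of $W_{\rm first}$ then decrease geometrically, so a first-player solution costs only $O(\sqrt N)$ queries.

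For a placement game with branching factors $\ell,\ell-1,\dots,2$, the term at depth $2k$ lies between $\sqrt{(1-2k/\ell)\,\ell!}$ and $\sqrt{\ell!}$. With arbitrary payoffs on move sequences, a first-player solution costs $\Theta(\ell\sqrt{\ell!})$ queries.

## 5 Discussion

**Why Negative Weights Are Needed.** On our hard inputs, every entrywise nonnegative admissible matrix has norm at most $2(\sum_kw_k^2)^{1/2}$. On a uniform tree this yields only a factor $\sqrt d$.

To prove this, let $u_{xj}=\lambda$ for $j\in\sigma(x)$. Let $u_{xj}=1/\lambda$ if $j$ is in the certificate of a losing child of an OR node on the strategy tree of $x$. Set all other $u_{xj}$ to zero. If $\sigma(x)\ne\sigma(y)$, the two strategies diverge at some OR node. A $1$-certificate and a $0$-certificate of the same subtree intersect, so $\sum_{j:x_j\ne y_j}u_{xj}u_{yj}\ge1$. Inserting this inequality into the quadratic form of a nonnegative principal eigenvector gives

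$$\|\Gamma\|\le\max_x\sum_ju_{xj}^2\le\lambda^2q(T)+\lambda^{-2}\sum_kw_k^2/q(T).$$

Optimizing $\lambda$ gives the claim. In Proposition 8, negative weights enter through the product term of $\Psi$.

**Playing a Game and Storing a Solution.** An engine with oracle access during play can compute its move at depth $i$ with error $2^{-i}/10$ using $O((i+1)\sqrt{n_i})$ queries. These costs sum to $O(\sqrt N)$; see [12] for earlier work on this online problem. The additional depth factor on uniform trees is thus the cost of preparing for all replies in advance.

**Scope.** We count leaf queries and make no claim about gates or memory. The constant in Proposition 9 is very small, so Lemma 6 gives the better numerical bound at practical depths. The lower bounds treat payoffs as a black box and do not apply to a particular game whose rules can be exploited.

**Open Problems.** Corollary 11 gives an $O(\sqrt N\log N)$ zero-error algorithm for evaluating the binary NAND tree. We do not know whether a zero-error algorithm that outputs only the value can be faster. Trees whose branching varies within a level also remain open. Both questions were raised in [3].

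## 6 Conclusions

On level-regular trees, weak solving for player $P$ takes $\Theta(W_P)$ quantum queries, and semi-strong solving takes $\Theta(W_P+c_d^P)$. For a fixed branching factor both are $\Theta(d\,b^{d/2})$. In that setting, finding any optimal strategy costs a depth factor more than finding the value, while the further guarantees of a semi-strong solution cost only a constant factor.

## A Detailed Proofs

### A.1 Detailed Proof of Lemma 3

Call a binary read-once min/max formula *balanced* if each child of a gate has at most $2/3$ of that gate's leaves. Repeatedly splitting the ordered children of each position into two nearly equal groups turns a level-regular subtree into a balanced formula.

Let $t(n)$ be the largest query complexity of evaluating a balanced formula with at most $n$ leaves. Fix a constant $k\ge2$, to be chosen below. For $n\le(3/2)^k$ we read all leaves. Otherwise, cut the formula at depth $k$. This gives at most $2^k$ *candidate* subformulas, each with at most $(2/3)^kn$ leaves. The root has the value of one of them.

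Start with all candidates live, and repeat the following round.

1. Choose a uniformly random live candidate and compute its value $y$ recursively.
2. Compare the root and every live candidate with $y$, using two threshold tests for each.
3. If the root has value $y$, stop. If its value is larger, delete the candidates of value at most $y$. If it is smaller, delete those of value at least $y$.

Suppose first that no subroutine errs. A candidate with the root's value is never deleted. With probability at least $1/2$, a round either stops or deletes at least a quarter of the live candidates. The expected number of rounds is therefore $O(k)$, and $O(k)$ rounds suffice with probability $9/10$.

Stop after that many rounds, and amplify the subroutines so that their total error is at most $1/10$. Each recursive evaluation needs $O(\log k)$ repetitions. By Fact C,

$$t(n)\le C_0\,k\log k\cdot t\big((2/3)^kn\big)+C_k\sqrt n,$$

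where $C_0$ is absolute and $C_k$ depends only on $k$. Choose $k$ so that $C_0\,k\log k\,(2/3)^{k/2}\le1/2$. Induction gives $t(n)=O(\sqrt n)$.

To find the canonical move at $v$, first compute $V(v)$. Then descend the binary gates that replaced $v$. At each gate, one threshold test decides whether the left subformula has value $V(v)$. Go left if it does, and right otherwise. This reaches the first optimal child. The $r$th test involves at most $(2/3)^rn_i$ leaves, so Lemma 2 bounds the total cost by $O(\sqrt{n_i})$. ∎

### A.2 Detailed Proof of Lemma 5

*Part 1.* Join $x\in X^1(T)$ to $y\in X^0(T)$ when they differ in one leaf. By the flip properties in Section 3.3, this bipartite graph is biregular, with degrees $\prod_kq_k$ and $\prod_ka_k$. Its biadjacency matrix has norm $\sqrt{n(T)}$, attained at the uniform vectors. Let $U$ be that matrix divided by $\sqrt{n(T)}$. The edges that flip a fixed leaf $j$ form a matching, so $\|\partial_jU\|\le n(T)^{-1/2}$.

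*Part 2.* The admissible matrices form a compact set. Choose one of maximum norm, $\Gamma$. After changing its sign if necessary, it has a unit eigenvector $\delta$ with eigenvalue $A(T)$. Put $\Lambda=\operatorname{diag}(\delta)$. Admissibility implies

$$\Lambda^2\pm(\Lambda\Gamma\Lambda)\odot\Delta_j\succeq0\qquad\text{for all }j.$$

Let $\Gamma_T$ be $|X^1(T)|$ times the average of $\Lambda\Gamma\Lambda$ over all automorphisms of $T$. By transitivity, the average of $\Lambda^2$ is $I/|X^1(T)|$. Automorphisms permute the matrices $\Delta_j$ and preserve equality of certificates. Hence $I\pm\Gamma_T\odot\Delta_j\succeq0$ for all $j$, and $\Gamma_T$ is admissible.

Finally, $\langle e,\Gamma_Te\rangle=\langle\delta,\Gamma\delta\rangle=A(T)\ge\|\Gamma_T\|$. Thus $e$ is an eigenvector with eigenvalue $A(T)$. ∎

### A.3 Detailed Proof of Lemma 6

Put $f_k=q_k\cdots q_D$ and $g_k=(a_k-1)a_{k+1}\cdots a_D$. Consider an OR node of round $k$ that has value $1$. The certificate of its winning child has $f_k$ leaves. The certificates of its losing children have $g_k$ leaves in total.

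Define a graph on $X^1(T)$ as follows. Starting from $x$, choose a round-$k$ OR node on its winning strategy tree. Flip one leaf in the certificate of the winning child and one leaf in the certificate of a losing child. The two children exchange values, so the result lies in $X^1(T)$ and has a different $\sigma$. Flipping the same leaves again is an operation of the same kind. The adjacency matrix $G_k$ is therefore symmetric, and the graph is regular of degree $q_1\cdots q_{k-1}f_kg_k$.

Fix a leaf $j$. Let $N_k$ be the submatrix of $G_k$ whose rows have $x_j=1$ and whose columns have $y_j=0$. For an edge in $N_k$, the chosen OR node is the round-$k$ ancestor of $j$. Row sums are at most $g_k$ and column sums are at most $f_k$. Hence $\|N_k\|^2\le f_kg_k$.

Column $y$ of $N_k$ can be nonzero only if the path to $j$ leaves the strategy tree of $y$ at round $k$. This happens for at most one $k$, so $N_kN_l^\top=0$ whenever $k\ne l$. Consequently,

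$$\Gamma=\frac1{\sqrt D}\sum_{k=1}^D\frac{G_k}{\sqrt{f_kg_k}}\qquad\text{satisfies}\qquad\|\Gamma\odot\Delta_j\|^2=\Big\|\frac1D\sum_k\frac{N_kN_k^\top}{f_kg_k}\Big\|\le1.$$

It is admissible, and

$$\langle e,\Gamma e\rangle=\frac1{\sqrt D}\sum_kw_k\sqrt{1-1/a_k}\ \ge\ \frac{W(T)}{\sqrt{2D}}.\qquad∎$$

### A.4 Detailed Proof of Lemma 7

Both matrices are symmetric by construction. Suppose that two inputs have equal $\sigma$, and let $z,z'$ be their block values. Then $\sigma(z)=\sigma(z')$, so their entry in $\mathrm{Up}(B)$ is zero. Their entry in $\mathrm{Low}(\Psi)$ is zero unless $z=z'$. In that case their certificates agree in every block of $\sigma(z)$, so every term $\Psi_i$ vanishes at that entry.

By transitivity, all $z\in X^1(T')$ have the same Hamming weight. The summands of (1) thus have equal dimension, and the uniform vector of $T'\circ T''$ is

$$\bigoplus_z|X^1(T')|^{-1/2}\bigotimes_ie^{z_i}.$$

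Since $\langle e^\nu,B_{\nu\nu'}e^{\nu'}\rangle=1$ for all $\nu,\nu'$, the two quadratic forms have the stated values.

Now fix a leaf $j$ of block $i$, and put

$$\mathcal G_\nu=\bigoplus_{z:\,z_i=\nu}\ \bigotimes_{i'\ne i}\mathcal H^{z_{i'}}(T'').$$

The two diagonal blocks of $\mathrm{Up}(B)$ act as the identity on factor $i$, so they commute with $Z_j$. The lower-left block is $C\otimes B$, where

$$C[z,z']=\Gamma_{T'}[z,z']\bigotimes_{i'\ne i}B_{z_{i'}z'_{i'}}\qquad(z_i=1,\ z'_i=0).$$

This gives the stated form of $\partial_j\mathrm{Up}(B)$.

To bound $C$, define isometries from $\mathcal H^1(T'')$ and $\mathcal H^0(T'')$ into $\mathcal H^1(T'')\oplus\mathcal H^0(T'')$ by

$$J_1\xi=(\xi,0),\qquad J_0\xi=\big(B\xi,\ (I-B^\top B)^{1/2}\xi\big).$$

They satisfy $J_\nu^\top J_{\nu'}=B_{\nu\nu'}$. The maps $\widehat J_\nu=\bigoplus_{z:z_i=\nu}\bigotimes_{i'\ne i}J_{z_{i'}}$ are also isometries, and

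$$C=\widehat J_1^{\,\top}(\Gamma'\otimes I)\,\widehat J_0.$$

Here $\Gamma'$ is the submatrix of $\Gamma_{T'}$ with rows $z_i=1$ and columns $z'_i=0$. It is a submatrix of $\Gamma_{T'}\odot\Delta_i$, so $\|C\|\le1$.

In $\mathrm{Low}(\Psi)$, all terms belonging to blocks other than $i$ commute with $Z_j$. The terms for block $i$ form $\Pi\otimes\Psi$, where $\Pi$ projects $\mathcal G_1$ onto the summands with $i\in\sigma(z)$. This gives the stated form of $\partial_j\mathrm{Low}(\Psi)$. ∎
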